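# FEDADAGRAD ON SMOOTH CLIENTS WITHOUT BOUNDED GRADIENTS OR BOUNDED HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence theorem for FedAdagrad assumes bounded stochastic gradients and uniformly bounded differences between clients. We remove both assumptions. We keep only smooth client losses, bounded local variance, and a lower bound on the average loss. Clients are stateless and sampled uniformly, the server uses no momentum, and the client learning rate has order $T^{-1/2}$ for $T$ rounds.

If heterogeneity grows at most like the power $\alpha\in[0,1]$ of the distance from the initial model, the expected squared gradient, averaged over rounds, is $\tilde O(T^{-(2-\alpha)/4})$. Smoothness alone gives $\alpha=1$, and the algorithm need not know $\alpha$. The exponent is sharp. With the same scaling and criterion, the worst-case errors of FedAvg, FedAdam and FedYogi do not tend to zero at $\alpha=1$. A variant with one accumulator and a weighted output attains $\tilde O(T^{-1/(2+\alpha)})$ for all $\alpha$ at once.

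## FIELD

**[0001]** This paper concerns nonconvex federated optimization with adaptive server learning rates.

## BACKGROUND

**[0002]** Reddi et al. (ICLR 2021; US 2021/0073639 A1) introduced FedAdagrad, FedAdam and FedYogi. Their Theorem 1 and Corollary 1 give FedAdagrad the rate $O(1/\sqrt{mKT})$ with $m$ fully participating clients and $K$ local steps. Their Theorem 2 treats FedAdam. Both theorems need global bounds on the stochastic gradients and on client dissimilarity. Bounded gradients are also assumed for FedAMS (Wang, Lin and Chen, 2022) and FedAdaVR (Howlader et al., arXiv:2601.22204).

**[0003]** Several analyses avoid a dissimilarity bound under other restrictions.

- SCAFFOLD (Karimireddy et al., 2020) and its momentum variant (Cheng et al., 2024) store a vector for each client. The latter paper avoids this storage under full participation.
- Wang, Huang, Johansson and Pu (arXiv:2611.14239) treat FedAvg with client sampling. Their bound depends on the gap between the global optimal value and the clients' optimal values.
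- The closest adaptive work is AdaFed (Wang, Dadras and Yurtsever, arXiv:2610.39716). Its stochastic theorem needs full participation and light-tailed noise. Those authors show that their method can fail under bounded variance alone, and leave open client sampling with stochastic gradients.

**[0004]** Without such restrictions, the variance caused by client sampling can grow quadratically with the distance travelled. This is the noise condition of Blum (1954) and Gladyshev (1965), revisited by Alacaoglu, Malitsky and Wright (2025). For general oracles of this kind, Fazla et al. (2026) obtain the optimal complexity $\varepsilon^{-6}$ with a tuned, anchored method. That corresponds to $T^{-1/3}$ for the squared gradient.

## SUMMARY

**[0005]** For smooth clients with bounded local variance and an average loss bounded below, Theorem 1 extends the FedAdagrad theorem to arbitrary heterogeneity, unbounded gradients and uniform client sampling. The algorithm is unchanged, with server momentum set to zero. The rate adjusts by itself to the growth of heterogeneity, and Theorem 2 improves it for a single-accumulator variant. Theorem 3 and Proposition 1 give lower bounds for the average over rounds, which separate FedAdagrad from FedAvg, FedAdam and FedYogi.

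## DETAILED DESCRIPTION

### Overview

**[0006]** The difficulty is a feedback loop. Travel increases the sampling noise, noise raises the loss, and a higher loss permits more travel. FedAdagrad breaks the loop because its squared steps sum to a logarithm of the accumulator, however large the noise becomes. We bound the loss, the distance travelled and the bias of the update jointly. The iterates then stay within distance about $T^{1/4}$ of the start, and only the heterogeneity at that scale matters.

**[0007]** Several ingredients are borrowed. The logarithmic sum and the removal of step-size weights follow Ward, Wu and Bottou (2019). Telescoping step-size decrements to control bias follows Wang, Zhang, Ma and Chen (2023). Bounding the largest loss along the run follows Attia and Koren (2023). The AdaFed analysis also bounds client gradients through the distance from the start.

### Example Federated Learning Setting

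**[0008]** Let $f=\frac1m\sum_{i=1}^mF_i$ on $\mathbb R^d$, $f^*=\inf f$ and $D=f(x_0)-f^*$.

**Assumption 1.** Each $\nabla F_i$ is $L$-Lipschitz, and $f^*>-\infty$.

**Assumption 2.** Each client's stochastic gradients are unbiased, with variance at most $\sigma_l^2$. Every query uses a fresh independent sample.

The individual $F_i$ need not be bounded below.

**[0009]** Put $H(x)=\frac1m\sum_i\|\nabla F_i(x)\|^2$. Call $(h,\lambda)$ an *envelope* if, for all $x$,
$$H(x)\le 2L(f(x)-f^*)+h^2+\lambda^2\|x-x_0\|^2 .$$
By Assumption 1, $h^2=2H(x_0)$ and $\lambda^2=2L^2$ always give an envelope.

Say that the problem has *growth exponent* $\alpha\in[0,1]$, with constant $\zeta$, if for all $x$,
$$H(x)\le 2L(f(x)-f^*)+\zeta^2\bigl(1+\|x-x_0\|^{2\alpha}\bigr).$$
Every problem satisfying Assumption 1 has exponent $1$. An $L$-smooth function $F$ satisfies $\|\nabla F\|^2\le2L(F-\inf F)$. Hence bounded dissimilarity gives exponent $0$, and so do client losses that are bounded below.

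**[0010]** The methods are as follows.

**Algorithm 1** (FedAdagrad and FedAdagrad-Norm). Set $v_{-1}=\tau^2$. For $t=0,\dots,T-1$:

1. Sample $S$ clients uniformly without replacement, independently of the past.
2. Each sampled client runs $K$ SGD steps from $x_t$ with learning rate $\eta_l$.
3. Let $\Delta_t$ be the average of their displacements.
4. Set $v_t=v_{t-1}+\Delta_t^2$ coordinatewise (FedAdagrad), or $v_t=v_{t-1}+\|\Delta_t\|^2$ (FedAdagrad-Norm).
5. Set $x_{t+1}=x_t+\eta\Delta_t/(\sqrt{v_t}+\tau)$.

Let $q$ be the number of accumulators, so $q=d$ or $q=1$. FedAdam and FedYogi replace step 4, respectively, by
$$v_t=\beta_2v_{t-1}+(1-\beta_2)\Delta_t^2,\qquad v_t=v_{t-1}-(1-\beta_2)\Delta_t^2\operatorname{sign}(v_{t-1}-\Delta_t^2).$$
FedAvg sets $x_{t+1}=x_t+\eta\Delta_t$. Our criterion is
$$\mathcal G_T=\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2 .$$
Any upper bound on $\mathbb E\mathcal G_T$ also bounds $\min_t\mathbb E\|\nabla f(x_t)\|^2$.

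### Example Adaptive Optimization Guarantees

**[0011]** Fix an envelope and define
$$\kappa=K\eta_lL,\qquad \gamma=\frac{K\eta_l\eta}{\tau},\qquad \nu=\frac{m-S}{S(m-1)}+\kappa^2,\qquad \theta=(q\nu+\kappa^2T)\gamma^2\lambda^2T,$$
where the fraction in $\nu$ is zero if $S=m$. Also define
$$V=\frac{\sigma_l^2}{SK}+\frac{\kappa^2\sigma_l^2}{K}+\nu h^2,\qquad \Psi=D+q\gamma V+\gamma\kappa^2T\Bigl(h^2+\frac{\sigma_l^2}K\Bigr),$$
$$\ell=\log\Bigl(2T+\frac{\gamma^2T(V+LD)}{\eta^2}\Bigr),$$
$$\mathcal R(X)=X\left[\frac1{\gamma T}+\frac{X}{\eta^2T}+\frac1\eta\sqrt{\frac{V+\nu X(L+\lambda^2\gamma T)}{T}}\right].$$
Unless stated otherwise, $C$ denotes an absolute constant and $C_\theta$ a factor of the form $(2+\theta)^{C(1+\theta)}$. Their values may change between lines.

**[0012] Theorem 1.** *Let Assumptions 1 and 2 hold. For a sufficiently small absolute constant $c>0$, consider:*

- *Condition I: $\kappa\le\frac12$, $\ (q+\kappa^2T)\gamma L\le c$, and $1+\theta\le c\gamma LT$.*
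- *Condition II: $\theta\le1$ and $\nu L\gamma^2T(L+\lambda^2\gamma T)\le c$.*

*Under Condition I, Algorithm 1 satisfies*
$$\mathbb E\mathcal G_T\le C_\theta\,\mathcal R(\Psi+qL\eta^2\ell).$$
*Under Conditions I and II, it also satisfies*
$$\bigl(\mathbb E\sqrt{\mathcal G_T}\bigr)^2\le C\,\mathcal R(\Psi+L\gamma^2TV).$$

**[0013] Corollary 1.** *Let Assumptions 1 and 2 hold, with growth exponent $\alpha$. Fix any $a,\eta,\tau>0$ and set $\eta_l=a/(K\sqrt T)$. For all sufficiently large $T$, FedAdagrad satisfies*
$$\mathbb E\mathcal G_T=O\bigl(T^{-(2-\alpha)/4}\log^{3/2}T\bigr).$$
*In particular, $O(T^{-1/4}\log^{3/2}T)$ holds with no assumption on heterogeneity. If $S=m$, the bound is $O(T^{-1/2}\log T)$ for every $\alpha$. The constants and the threshold on $T$ depend only on $a,\eta,\tau,d,L,D,\sigma_l,\zeta$.*

**[0014] Corollary 2.** *Let Assumptions 1 and 2 hold, with $S=m$ and $D,\sigma_l>0$. Choose the hyperparameters so that*
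$$\eta=\sqrt{D/L},\qquad \gamma=\sqrt{\frac{mKD}{L\sigma_l^2T}},\qquad \kappa=\frac1{2\gamma LT}.$$
*Then, for arbitrary heterogeneity and all sufficiently large $T$, FedAdagrad satisfies*
$$\bigl(\mathbb E\sqrt{\mathcal G_T}\bigr)^2\le C\sqrt{\frac{LD\sigma_l^2}{mKT}} .$$

### Additional Example Algorithm

**[0015]** With separate accumulators, a quiet coordinate can keep travelling while it increases the noise in another coordinate. A shared accumulator slows both.

**Theorem 2.** *In the setting of Corollary 1, run FedAdagrad-Norm. Output $\hat x=x_t$, where $t\in\{0,\dots,T-1\}$ is drawn with probability proportional to $1/(\sqrt{v_{t-1}}+\tau)$. For all sufficiently large $T$,*
$$\mathbb E\|\nabla f(\hat x)\|^2=O\bigl(T^{-1/(2+\alpha)}\log^{3/2}T\bigr).$$
*The constant and the threshold depend only on $a,\eta,\tau,L,D,\sigma_l,\zeta$.*

Thus one choice of hyperparameters gives $\tilde O(T^{-1/2})$ at $\alpha=0$ and $\tilde O(T^{-1/3})$ under arbitrary heterogeneity.

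### Example Lower Bounds

**[0016] Theorem 3.** *Fix $\alpha\in[0,1]$, $a,\eta,\tau>0$ and $\beta_2\in[0,1)$. Let $S=K=1$ and $\eta_l=a/\sqrt T$. For every sufficiently large $T$ there is a problem with $d=m=2$, $\sigma_l=0$, $D=\frac12$, growth exponent $\alpha$, and absolute constants $L,\zeta$, on which*
$$\mathbb E\mathcal G_T=\begin{cases}\Omega(T^{-(2-\alpha)/4})&\text{for FedAdagrad},\\ \Omega(T^{-(1-\alpha)/2})&\text{for FedAdam, FedYogi and FedAvg}.\end{cases}$$

**[0017]** Changing FedAvg's step size does not reconcile the two extreme cases.

**Proposition 1.** *Run FedAvg with $S=K=1$, $T\ge20$ and any $\gamma=\eta\eta_l\in[1/T,1]$. There are two quadratic problems with $d=m=2$, $L\le2$, $D=\frac12$, $\sigma_l=0$ and $H(x_0)\le1$ with the following properties. The first has identical clients and $\mathbb E\mathcal G_T=\Omega(1/(\gamma T))$. The second has*
$$\mathbb E\mathcal G_T=\Omega\bigl(1/(\gamma T)+\gamma^2T\bigr).$$

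So no such step size beats $T^{-1/3}$ under arbitrary heterogeneity. Any step size that gives $\tilde O(T^{-1/2})$ on the first problem leaves an error of at least $1/\operatorname{polylog}T$ on the second.

### Proofs of the Upper Bounds

**[0018]** Write $\mathbb E_t$ for expectation given the history before round $t$, $\|\cdot\|_p$ for the $L^p$ norm, and $\nabla_t=\nabla f(x_t)$. We use two classical inequalities, valid for $p\ge1$.

- **Burkholder–Davis–Gundy (BDG).** A Hilbert-space martingale with $M_0=0$ satisfies
$$\bigl\|\max_t\|M_t\|\bigr\|_p\le C_p\Bigl\|\Bigl(\sum_t\|M_{t+1}-M_t\|^2\Bigr)^{1/2}\Bigr\|_p,$$
where $C_p$ depends only on $p$ (see Marinelli and Röckner, 2016).
- **Garsia's inequality (1973).** Nonnegative variables $Y_t$ satisfy $\|\sum_t\mathbb E_tY_t\|_p\le p\|\sum_tY_t\|_p$.

Put $G_t=-\Delta_t/(K\eta_l)$, $w_t=v_t/\tau^2$ and $P_t=1/(1+\sqrt{w_t})$, viewed as a diagonal matrix. Let $G_{t,j}$ be the part of $G_t$ belonging to accumulator $j$. Then
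$$u_t:=x_{t+1}-x_t=-\gamma P_tG_t,\qquad w_{t,j}=1+\frac{\gamma^2}{\eta^2}\sum_{s\le t}\|G_{s,j}\|^2 .$$
The entries of $P_t$ are nonincreasing and at most $\frac12$, and $\|u_t\|\le\eta\sqrt q$.

**[0019] Lemma 1.** *If $\kappa\le\frac12$, then*
$$\|\mathbb E_tG_t-\nabla_t\|^2\le8\kappa^2\bigl(H(x_t)+\sigma_l^2/K\bigr),$$
$$\mathbb E_t\|G_t-\nabla_t\|^2\le C\Bigl(\frac{\sigma_l^2}{SK}+\frac{\kappa^2\sigma_l^2}K+\nu H(x_t)\Bigr).$$

*Proof.* Define local iterates $x_{i,k}$ for every client, independently of which clients are sampled. Let $\rho_i=\max_{k<K}(\mathbb E_t\|x_{i,k}-x_t\|^2)^{1/2}$. Minkowski's inequality and orthogonality of the gradient errors give
$$\rho_i\le K\eta_l\|\nabla F_i(x_t)\|+\kappa\rho_i+\eta_l\sqrt K\sigma_l .$$
Hence $L\rho_i\le2\kappa(\|\nabla F_i(x_t)\|+\sigma_l/\sqrt K)$.

The difference $G_t-\nabla_t$ is the sum of three terms:

- the client-sampling error, centered and with second moment at most $\frac{m-S}{S(m-1)}H(x_t)$;
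- the average gradient error, centered and with second moment at most $\sigma_l^2/(SK)$;
- the average of $\nabla F_i(x_{i,k})-\nabla F_i(x_t)$, with second moment at most $\frac1m\sum_iL^2\rho_i^2$.

Both claims follow. ∎

**[0020]** Define the bias $e_t$ by $\mathbb E_tu_t=-\gamma P_{t-1}(\nabla_t-e_t)$. For $n\le T$, set
$$A_n=\gamma\sum_{t<n}\langle\nabla_t,P_{t-1}\nabla_t\rangle,\qquad B_n=\gamma\sum_{t<n}\langle e_t,P_{t-1}e_t\rangle,$$
$$\Phi_n=\max_{t\le n}(f(x_t)-f^*),\qquad R_n=\max_{t\le n}\|x_t-x_0\|.$$
We omit the subscript when $n=T$. Also set
$$U=\sum_{t<T}\|u_t\|^2,\qquad \tilde U=\sum_{t<T}\|u_t-\mathbb E_tu_t\|^2,\qquad W=\max_{n\le T}\Bigl\|\sum_{t<n}(u_t-\mathbb E_tu_t)\Bigr\|.$$
For $p\in\{1,2,3\}$, BDG, Jensen's inequality and Garsia's inequality give
$$\|W^2\|_p\le C\|\tilde U\|_p\le C\|U\|_p. \tag{1}$$

**[0021] Lemma 2 (stability).** *Under Condition I, for $p\in\{1,2,3\}$,*
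$$\|\Phi\|_p+\|A\|_p+\|B\|_p+\frac{\|R^2\|_p}{\gamma T}\le C_\theta\bigl(\Psi+L\|U\|_p\bigr).$$

*Proof.* Put $X_n=\Psi+L\|U\|_p+\|B_n\|_p$. The steps are bounded, so $\Phi,A,R,U$ are bounded random variables. By Lemma 1 and (5) below, so is $B$. All norms that we absorb are therefore finite.

*Step 1: the loss.* We have
$$\langle\nabla_t,\mathbb E_tu_t\rangle\le-\tfrac\gamma2\langle\nabla_t,P_{t-1}\nabla_t\rangle+\tfrac\gamma2\langle e_t,P_{t-1}e_t\rangle.$$
Summing the smoothness inequality shows that both $\Phi_n$ and $A_n/2$ are at most
$$D+\tfrac12B_n+\tfrac L2U+M_n^*,\qquad M_n^*=\max_{k\le n}\Bigl|\sum_{t<k}\langle\nabla_t,u_t-\mathbb E_tu_t\rangle\Bigr|.$$
Since $\|\nabla_t\|^2\le2L\Phi_n$ for $t\le n$, BDG, Cauchy–Schwarz and (1) give
$$\|M_n^*\|_p\le C\bigl(\|\Phi_n\|_p\,L\|U\|_p\bigr)^{1/2}.$$
Young's inequality now yields
$$\|\Phi_n\|_p+\|A_n\|_p\le CX_n. \tag{2}$$

*Step 2: the distance.* For $n'\le n$, Cauchy–Schwarz gives
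$$\sum_{t=n'}^{n-1}\|\mathbb E_tu_t\|\le\Bigl(\gamma\sum_{t=n'}^{n-1}\|P_{t-1}\|_{\rm op}\Bigr)^{1/2}(2A_n+2B_n)^{1/2}. \tag{3}$$
Thus $R_n\le R_{n'}+\sqrt{\gamma(n-n')(A_n+B_n)}+2W$. Taking $n'=0$ and using (1), (2) and $\gamma LT\ge1$ gives $\|R_n^2\|_p\le C\gamma TX_n$. Applying this bound at time $n'$ then gives
$$\|R_n^2\|_p\le C\gamma TX_{n'}+C\bigl(\gamma(n-n')+1/L\bigr)X_n. \tag{4}$$

*Step 3: the bias.* Let $\delta_t=P_{t-1}-P_t$ and $m_t=\mathbb E_t\|G_t\|^2$. Then
$$e_t=P_{t-1}^{-1}\mathbb E_t[\delta_tG_t]-(\mathbb E_tG_t-\nabla_t).$$
Since $0\le\delta_{t,j}\le P_{t-1,j}$, Cauchy–Schwarz gives
$$\|\mathbb E_t[\delta_{t,j}G_{t,j}]\|^2\le P_{t-1,j}\,m_t\,\mathbb E_t\delta_{t,j}.$$
Therefore
$$\langle e_t,P_{t-1}e_t\rangle\le2\,\mathbb E_t\Bigl[m_t\sum_{j=1}^q\delta_{t,j}\Bigr]+\|\mathbb E_tG_t-\nabla_t\|^2. \tag{5}$$
The decrements telescope, so $\sum_{t,j}\delta_{t,j}\le q/2$. For $t<n$, Lemma 1 and the envelope give $m_t\le C(V+L\Phi_n+\nu\lambda^2R_n^2)$. Sum (5) over $t<n$, applying Garsia's inequality to the first term and Lemma 1 to the second:
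$$\|B_n\|_p\le C\Bigl[\Psi+(q+\kappa^2T)\gamma L\|\Phi_n\|_p+\frac{\theta}{\gamma T}\|R_n^2\|_p\Bigr]. \tag{6}$$

*Step 4: closing the loop.* Inserting (2) and (4) into (6) gives, for an absolute $C_1\ge1$,
$$X_n\le C_1(1+\theta)X_{n'}+C_1\Bigl[(q+\kappa^2T)\gamma L+\frac{\theta}{\gamma LT}+\frac{\theta(n-n')}T\Bigr]X_n .$$
Let $c_0=1/(6C_1)$ and require $c\le c_0$. If $n-n'\le c_0T/(1+\theta)$, the bracket is at most $3c_0$, and so
$$X_n\le2C_1(1+\theta)X_{n'}.$$
Condition I implies $c_0T/(1+\theta)\ge1$. Hence at most $C(1+\theta)$ such intervals cover $[0,T]$, and $X_T\le C_\theta X_0$. Steps 1 and 2 finish the proof. The constants do not change if $c$ is decreased. ∎

**[0022] Lemma 3 (accumulators).** *Let $Q=\sum_{t<T}\|G_t-\nabla_t\|^2$ and $\Pi=1+\max_j\sqrt{w_{T-1,j}}$. Then*
$$\mathcal G_T\le\frac{A\Pi}{\gamma T},\qquad \frac{\Pi}{\gamma T}\le\frac4{\gamma T}+\frac A{\eta^2T}+\frac{2\sqrt Q}{\eta T},\qquad U\le\gamma A+\gamma^2Q. \tag{7}$$
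*Under Condition I, also $\|U\|_p\le Cq\eta^2\ell$ for $p\in\{1,2,3\}$.*

*Proof.* Every entry of $P_{t-1}$ is at least $1/\Pi$, which gives the first inequality. Using it,
$$\Pi\le2+\frac\gamma\eta\Bigl(\sum_t\|G_t\|^2\Bigr)^{1/2}\le2+\frac{\sqrt{\gamma\Pi A}+\gamma\sqrt Q}{\eta}.$$
Young's inequality gives the second. The third follows by splitting $G_t=\nabla_t+(G_t-\nabla_t)$ and using $P_t^2\le P_{t-1}/2$.

For the last claim, $\|u_{t,j}\|^2\le\eta^2(w_{t,j}-w_{t-1,j})/w_{t,j}$, so $U\le2q\eta^2\log\Pi$. Deterministically, $R\le T\eta\sqrt q$ and $\Phi\le2D+LR^2$. Condition I gives $q\gamma^2L^2\le1$ and $\theta\le T$. The bound on $m_t$ in Step 3 therefore yields
$$\mathbb E\Pi^2\le C\bigl(T^3+\gamma^2T(V+LD)/\eta^2\bigr).$$
By Markov's inequality, $\Pr(\log\Pi>\log\mathbb E\Pi+y)\le e^{-y}$. Hence $\|\log\Pi\|_p\le C\ell$. ∎

**[0023] Proof of Theorem 1.** Whenever $X\ge\Psi+L\mathbb EU$, Lemmas 1 and 2 give
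$$\mathbb EQ\le C_\theta T\bigl(V+\nu X(L+\lambda^2\gamma T)\bigr). \tag{8}$$
Take $X=C(\Psi+qL\eta^2\ell)$. Lemmas 2 and 3 give $\|A\|_2\le C_\theta X$. Combining the first two inequalities of (7), and using $\mathbb E[A\sqrt Q]\le\|A\|_2\sqrt{\mathbb EQ}$, proves the first bound.

Now assume Condition II as well, so that $C_\theta$ is absolute. Take $X=\Psi+L\mathbb EU$. By (7), (8) and Lemma 2,
$$X\le\Psi+CL\gamma^2TV+C\bigl[\gamma L+\nu L\gamma^2T(L+\lambda^2\gamma T)\bigr]X .$$
The bracket is at most $2c$. For small $c$ we obtain $\mathbb EA\le CX\le C(\Psi+L\gamma^2TV)$. Finally,
$$\bigl(\mathbb E\sqrt{\mathcal G_T}\bigr)^2\le\mathbb EA\cdot\mathbb E\frac{\Pi}{\gamma T},$$
and (7) and (8) give the second bound. ∎

**[0024] Proof of Corollary 1.** For $r\ge0$ we have $r^{2\alpha}\le T^{\alpha/2}+T^{(\alpha-1)/2}r^2$. So an envelope is
$$h^2=\zeta^2(1+T^{\alpha/2}),\qquad \lambda^2=\zeta^2T^{(\alpha-1)/2}.$$
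Both $\kappa$ and $\gamma$ have order $T^{-1/2}$. Thus $\theta=O(1)$, $\Psi=O(1)$ and $\ell=O(\log T)$, and Condition I holds for large $T$.

For $X=O(\log T)$, the quantity $V+\nu X(L+\lambda^2\gamma T)$ is $O(T^{\alpha/2}\log T)$. If $S=m$, it is $O(1)$, because then $\nu=O(1/T)$. Apply the first bound of Theorem 1. ∎

**[0025] Proof of Corollary 2.** Use $h^2=2H(x_0)$ and $\lambda^2=2L^2$. Then $\nu=\kappa^2=O(1/T)$ and $\theta=(d+T)/(2T)$, so both conditions hold for large $T$. Moreover,
$$V=\frac{\sigma_l^2}{mK}+o(1),\qquad \Psi+L\gamma^2TV=2D+o(1),\qquad \nu(L+\lambda^2\gamma T)=o(1).$$
Apply the second bound of Theorem 1. ∎

**[0026] Proof of Theorem 2.** In this proof, $\lesssim$ hides the constants allowed in the statement. The matrices $P_t$ are now scalars. With $\Gamma=\gamma\sum_{t<T}P_{t-1}$,
$$\mathbb E\|\nabla f(\hat x)\|^2=\mathbb E[A/\Gamma],\qquad 1/\Gamma\le\Pi/(\gamma T).$$
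Let $Z=1+\Phi+A+B+W^2$. Using the envelope of [0024], Lemmas 2 and 3 and (1) give $\|Z\|_3\lesssim\log T$. By (3),
$$R^2\le4\Gamma(A+B)+2W^2,\qquad\text{so}\qquad R^{2\alpha}\lesssim(\Gamma Z)^\alpha+Z .$$
Define
$$Y=\frac1T\sum_{t<T}\frac{\|G_t-\nabla_t\|^2}{1+f(x_t)-f^*+\|x_t-x_0\|^{2\alpha}}.$$
Lemma 1 gives $\mathbb EY\lesssim1$. On every path, $Q\lesssim TY(Z+(\Gamma Z)^\alpha)$. Hence (7) gives
$$\frac1\Gamma\lesssim\frac1{\sqrt T}+\frac ZT+\sqrt{\frac{YZ}T}+\sqrt{\frac YT}\,(\Gamma Z)^{\alpha/2}.$$
When the last term is the largest, solving for $\Gamma$ gives $1/\Gamma\lesssim(YZ^\alpha/T)^{1/(2+\alpha)}$. Since $A\le Z$, in all cases
$$\frac A\Gamma\lesssim\frac Z{\sqrt T}+\frac{Z^2}T+\frac{Y^{1/2}Z^{3/2}}{\sqrt T}+\frac{Y^{1/(2+\alpha)}(Z^2)^{(1+\alpha)/(2+\alpha)}}{T^{1/(2+\alpha)}} .$$
By Hölder's inequality, the last two numerators have expectations $O(\log^{3/2}T)$ and $O(\log^{4/3}T)$. Taking expectations proves the theorem. ∎

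### Proofs of the Lower Bounds

**[0027] Proof of Theorem 3.** In this proof, $c,C>0$ may depend on the fixed hyperparameters but not on $T$. Write $x=(y,z)$ and start at $x_0=0$. Put $r=T^{1/4}$, $\lambda=r^{\alpha-1}$ and $\sigma=r^\alpha$. Fix a smooth function $\chi$ equal to $1$ on the ball of radius $4$ and to $0$ outside the ball of radius $5$. The two clients are
$$F_\pm(x)=\frac{(y-r)^2}{2r^2}+\frac{z^2}2\pm\lambda yz\,\chi(x/r).$$
The last term has Hessian bounded by an absolute constant. Its gradient norm is at most an absolute constant times $\lambda\min(\|x\|,r)\le\|x\|^\alpha$. So the problem lies in the stated class.

While $\|x_t\|\le4r$,
$$G_t^y=(y_t-r)/r^2+\xi_t\lambda z_t,\qquad G_t^z=z_t+\xi_t\lambda y_t,$$
where the $\xi_t$ are independent uniform signs.

All four methods take steps $-\gamma P_tG_t$ with $\gamma=\gamma_0/\sqrt T$ for a constant $\gamma_0$, and $P_t=1/(1+\sqrt{w_t})$. For FedAvg, take $w_t\equiv0$ and $\gamma=\eta\eta_l$. Let $\tilde w_t=\beta_2w_{t-1}$ for FedAdam and $\tilde w_t=w_{t-1}$ otherwise. Then $\tilde P_t=1/(1+\sqrt{\tilde w_t})$ is known before round $t$. In each coordinate $|w_t-\tilde w_t|\le(\gamma G_t/\eta)^2$, so
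$$|P_t-\tilde P_t|\le P_t\tilde P_t\,\gamma|G_t|/\eta. \tag{9}$$
Put $\varepsilon^2=\mathbb E\mathcal G_T$, and note that $\sum_{t<T}\mathbb Ez_t^2\le T\varepsilon^2$.

*Step 1: the first coordinate travels.* Let $N$ be the first $t<T$ at which $|y_t|>2r$, $|z_t|>2r$ or $\sum_{s\le t}z_s^2>T$. Set $N=T$ if there is none.

We have $\gamma^2\sum_{t<N}(G_t^y)^2\le C$, so $P_t^y\ge c$ for $t<N$. For these $t$,
$$y_{t+1}-r=(1-\gamma_0P_t^y/T)(y_t-r)-n_t,\qquad n_t=\gamma\lambda P_t^y\xi_tz_t .$$
Let $n^*=\max_{t\le N}|\sum_{s<t}n_s|$. Replacing $P_t^y$ by $\tilde P_t^y$ turns these sums into a martingale with variance at most $\gamma^2T$. By (9) and Cauchy–Schwarz, the replacement changes each sum by at most $C$. Doob's inequality thus gives $\mathbb En^*\le C$.

Let $\pi_t=\prod_{s<t}(1-\gamma_0P_s^y/T)$, so $0<\pi_t\le e^{-ct/T}$ for $t\le N$. Summation by parts gives
$$|y_t-r(1-\pi_t)|\le2n^*\qquad(t\le N).$$
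Hence there is $c_1>0$ such that, with probability at least $1-C/r$, we have $|y_t|\le2r$ for all $t\le N$ and $y_t\ge c_1r$ for $T/4\le t\le N$.

Before time $N$, the coordinate $z$ moves by at most $4\gamma r$ per round. If $N<T$ and $|z_N|>2r$, then $|z_t|\ge r$ for at least $1/(4\gamma)$ rounds. This forces $\sum_{t<T}z_t^2\ge T/(4\gamma_0)$.

Let $N'$ be the minimum of $N$ and the first $t\ge T/4$ with $y_t<c_1r$. By the preceding bounds and Markov's inequality,
$$\Pr(N'<T)\le C(\varepsilon^2+1/r). \tag{10}$$

*Step 2: the step size in the second coordinate.* Put $b=1/\sigma$ for FedAdagrad and $b=1$ otherwise. We claim that $P_t^z,\tilde P_t^z\in[cb,Cb]$ for $T/2\le t<N'$.

For FedAdagrad, this follows from $w_t\ge1$ and
$$c\sigma^2T-T\le\sum_{s<t}(G_s^z)^2\le\sum_{s\le t}(G_s^z)^2\le2T+8\sigma^2T .$$
The lower bound uses $(G_s^z)^2\ge\lambda^2y_s^2/2-z_s^2$ for $T/4\le s<T/2$. For the other methods, $\gamma|G_s^z|\le4\gamma r\to0$, so their recursions keep $w_s^z\in[0,1]$.

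*Step 3: the second coordinate fluctuates.* Let $T/2\le t<N'$, $u=z_{t+1}-z_t$ and $\mu=(\gamma b\sigma)^2$. Since $\mathbb E_t(G_t^z)^2=z_t^2+\lambda^2y_t^2$, Step 2 and (9) give
$$c\mu\le\mathbb E_tu^2\le C(\mu+\gamma bz_t^2),\qquad |\mathbb E_tu|\le C(\gamma b|z_t|+\mu+\gamma bz_t^2).$$
Also $|u|\le\frac12$ for large $T$. Taylor's theorem for $\psi(z)=1-\cos z$ gives
$$\begin{aligned}\mathbb E_t\psi(z_{t+1})-\psi(z_t)&\ge\tfrac14\mathbb E_tu^2-\min(1,|z_t|)\bigl(\mathbb E_tu^2+|\mathbb E_tu|\bigr)\\&\ge c\mu-C\mu|z_t|-C\gamma bz_t^2 .\end{aligned}$$

Choose an integer $t_1\in[3T/4,T)$ with $\mathbb Ez_{t_1}^2\le5\varepsilon^2$. Multiply the last inequality by $\mathbf 1\{t<N'\}$, take expectations, and sum over $T/2\le t<t_1$. Since $0\le\psi(z)\le\min(2,z^2/2)$, inequality (10) gives
$$C(\varepsilon^2+1/r)\ \ge\ \mathbb E\psi(z_{t_1\wedge N'})\ \ge\ \mu T\bigl(c\Pr(N'=T)-C\varepsilon\bigr)-C\gamma bT\varepsilon^2 .$$
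Here $\mu T\ge\gamma_0^2$. If $\varepsilon$ is below a small constant and $T$ is large, it follows that
$$\varepsilon^2\ge c\gamma b\sigma^2.$$
Otherwise the same bound holds trivially, because $\gamma b\sigma^2\le\gamma_0$. Substituting the two values of $b$ proves the theorem. ∎

**[0028] Proof of Proposition 1.** Take $r^2=\gamma T$, $x_0=0$, and
$$F_\pm=\frac{(y-r)^2}{2r^2}+\frac{z^2}2\pm\lambda yz,\qquad\lambda\in\{0,1\}.$$
In both cases $\mathbb Ey_t=r(1-(1-1/T)^t)$. By Jensen's inequality, the first coordinate contributes $\Omega(1/r^2)=\Omega(1/(\gamma T))$ to $\mathbb E\mathcal G_T$.

For $\lambda=1$,
$$\mathbb Ez_{t+1}^2=(1-\gamma)^2\,\mathbb Ez_t^2+\gamma^2\,\mathbb Ey_t^2,$$
and $\mathbb Ey_t^2=\Omega(r^2)$ for $t\ge T/4$. Since $\gamma T\ge1$, summing the geometric series gives $\mathbb Ez_t^2=\Omega(\gamma r^2)=\Omega(\gamma^2T)$ for $t\ge T/2$. ∎

### Additional Disclosure

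**[0029]** The original rate is a special case. Suppose that $S=m$, dissimilarity is bounded, and every coordinate of a stochastic gradient has magnitude at most $G$. Take $\lambda=0$ and the hyperparameters of Reddi et al.: $\eta_l=1/(KL\sqrt T)$, $\eta=\sqrt{mK}$ and $\tau=G/L$. Both conditions hold for large $T$, and $\Pi\le3$ surely. The bound on $\mathbb EA$ in [0023] then gives
$$\mathbb E\mathcal G_T\le C\,\frac{GD+L\sigma_l^2/G}{\sqrt{mKT}}+O(1/T).$$

**[0030]** The results have the following limits.

- The horizon $T$ is known in advance, and server momentum is not treated.
- The factor $C_\theta$ is large when $\theta$ is large. Corollary 1 and Theorem 2 hold for all fixed hyperparameters, but their constants can be poor.
- Theorem 3 and Proposition 1 concern the average over rounds, on problems that depend on $T$. They are not lower bounds for the best iterate or for arbitrary algorithms. In particular, methods that store a vector for each client can be faster under client sampling.
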